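\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsthm,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{note}{Remark}[section]
\newcommand{\bprf}{{\em Proof: }}
\newcommand{\eprf}{\hfill $\Box$}
\newcommand{\rank}{\operatorname{rank}}

\begin{document}
\title{On the Erasure Threshold of Rate-Optimal Streaming Codes over the Gilbert-Elliott Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Rate-optimal streaming codes that correct $a$ random erasures or a burst of $b$ erasures within delay $\tau$ are usually built by embedding a linear $[\tau+1-a+b,\ \tau+1-a]$ scalar code in the packet stream. Their performance over the Gilbert-Elliott (GE) channel has been bounded by crediting the scalar code only with the patterns it was designed for. This paper asks how high an erasure rate the best such scalar code withstands when every pattern that it recovers on time is counted. Over large fields, for a fixed channel and $\tau\to\infty$ with $\log\tau\ll a\ll\tau$, we determine this threshold at every limiting rate $R\in(1/2,1)$ other than $2/3$. It equals the Shannon limit $1-R$ except on two intervals: it is $(3-\sqrt5)/2=0.381\ldots$ for $1/2<R<0.618\ldots$, and $0.317\ldots$ for $2/3<R<0.682\ldots$. In the same regime, we show that a rate-optimal, time-varying convolutional code has vanishing packet-erasure probability up to the Shannon limit with the same delay. Thus embedding these scalar codes is strictly suboptimal on the two intervals. For $0<R<1/2$, $\tau-b\gg\log\tau$ and memoryless erasures, we show that the threshold of the scalar codes is $\max\{1/2,\lim a/\tau\}$.
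\end{abstract}

\section{Introduction}

Interactive services such as remote control and live video need every packet to be delivered by a deadline, which often leaves no time for retransmission. The packet losses seen by such services are partly isolated and partly bursty, and the Gilbert-Elliott (GE) channel \cite{gilbert,elliott} is the standard stochastic description of this mixture. Codes for this setting are commonly designed against a worst-case substitute, the $(a,b,\tau)$ delay-constrained sliding-window (DCSW) channel \cite{badr17}, which extends the burst-only model of \cite{ms04,mt07}. Here an erasure pattern is \emph{admissible} if, in every window of $\tau+1$ slots, the erasures either number at most $a$ or lie within $b$ consecutive slots. An $(a,b,\tau)$ \emph{streaming code} delivers each message packet within delay $\tau$ under every admissible pattern. Throughout, $1\le a\le b\le\tau$ and
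\[
k=\tau+1-a,\qquad n=k+b,\qquad \delta=b-a .
\]
The largest possible rate is $k/n$ \cite{badr17,fong19,kk18}, and it is attained by embedding a suitable $[n,k]$ scalar code in the packet stream.

Vajha, Ramkumar, Jhamtani and Kumar \cite{vajha20} analyzed the block-erasure probability of these scalar codes over the GE channel. They point out that a code may also recover some inadmissible patterns, depending on its structure, and they count every such pattern as a failure. We ask how much is hidden by this convention. In particular, can a code be exactly rate-optimal for the DCSW channel and also achieve the capacity of the GE channel, within the same deadline?

For large delay and $\log\tau\ll a\ll\tau$, the answer for the scalar codes depends on the rate in a non-monotone way. It is no from rate $1/2$ up to the inverse golden ratio $0.618\ldots$, yes from there up to $2/3$, no again up to $0.682\ldots$, and yes at all higher rates. (The two boundary rates $1/2$ and $2/3$ are not settled here.) For convolutional codes, the answer in this regime is yes at every limiting rate in $(1/2,1)$.

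\subsubsection*{Notation}
We write $[i,j]=\{i,\dots,j\}$, $(i,j]=[i+1,j]$ and $x^+=\max\{0,x\}$. Unit vectors are denoted by $e_j$. A \emph{check} is a word of the dual code. Limits are taken as $\tau\to\infty$, and w.h.p.\ means with probability tending to $1$.

\subsubsection*{Outline}
Section~\ref{sec:pre} gives the background, the problem setup and the results. Section~\ref{sec:tools} collects facts on generic equations. Section~\ref{sec:good} designs short burst-correcting codes that serve as building blocks. Section~\ref{sec:esc} determines the threshold of the scalar codes, Section~\ref{sec:conv} treats convolutional codes, and Section~\ref{sec:concl} concludes.

\section{Background}\label{sec:pre}

\subsubsection{GE Channel}
The GE$(\alpha,\beta,\epsilon_0,\epsilon_1)$ channel is driven by a stationary Markov chain that moves from state $0$ to state $1$ with probability $\alpha$ and back with probability $\beta$, where $0<\alpha,\beta<1$. In state $j$ a packet is erased with probability $\epsilon_j$. Let $E_t$ indicate an erasure at time $t$, and put
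\[
\epsilon=\frac{\beta\epsilon_0+\alpha\epsilon_1}{\alpha+\beta},\qquad p=1-\epsilon,\qquad \lambda=|1-\alpha-\beta| .
\]
We assume $0<\epsilon<1$. The capacity is $1-\epsilon$, and the choice $\epsilon_0=\epsilon_1$ gives the memoryless channel PEC$(\epsilon)$. We use two standard facts.
\begin{itemize}
\item[(G1)] Given any history up to time $t$, the probability that $E_{t+d}=1$ is within $\lambda^d$ of $\epsilon$. Hence a bounded number of indicators whose mutual distances tend to infinity are asymptotically independent, uniformly in their locations.
\item[(G2)] If $F$ depends on at most $N$ of the $E_t$ and changes by at most $1$ when one of them is flipped, then $P(|F-\mathbb EF|\ge x)\le2\exp(-Kx^2/N)$, where $K>0$ depends only on the channel \cite[Cor.~2.11 and 2.17]{paulin}.
\end{itemize}

\subsubsection{Streaming Code Construction}
Following \cite{vajha20}, we call a linear $[n,k]$ code a (rate-optimal) $(a,b,\tau)$ \emph{embedded scalar code} (ESC) if its codewords $(c_1,\dots,c_n)$ have the following property.
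\begin{itemize}
\item Whenever $i\in E\subseteq[i,n]$ and either $|E|\le a$ or $E\subseteq[i,i+b-1]$, the symbol $c_i$ is determined by the $c_j$ with $j\le i+\tau$ and $j\notin E$.
\end{itemize}
Since $n=\tau+\delta+1$, the deadline restricts only the positions $i\le\delta$. In diagonal embedding (DE), a codeword starts in every slot and sends one symbol per packet. In horizontal embedding (HE), the stream is cut into blocks of $n$ packets, each carrying parallel codewords. ESCs exist for all parameters \cite{fong19,kk18}, and later work has reduced the field size \cite{ksk20,vrkk21}.

When $a=b$, an MDS code is an ESC. When $b$ divides $k$, the optimal rate is attained by spreading out a shorter MDS code \cite{simple}. In these special cases, behavior under stochastic erasures is inherited from the MDS code. For general parameters, the evidence we know of consists of simulations, as in \cite{badr17,fong19}, and of bounds based on admissible patterns \cite{vajha20}. Exact analyses exist for random linear streaming codes \cite{su22,huang25}, but these codes are not designed to be optimal for the DCSW channel with $a<b$.

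\subsection{Problem Setup}

Send a codeword of an ESC over the GE channel. We say that $c_i$ is \emph{lost} if it is not determined by the received symbols at positions up to $i+\tau$. The \emph{block-erasure probability} (BEP) is the probability that some symbol is lost. For a packet-level code, the \emph{packet-erasure probability} (PEP) is the probability that a given message packet is not recovered within delay $\tau$.

The quantity studied in \cite{vajha20} is the probability of an inadmissible pattern, which is an upper bound on this BEP. If $\epsilon>\limsup a/\tau$ and $\tau-b\to\infty$, then the first window is already inadmissible w.h.p., and that bound tends to $1$. We seek the threshold on $\epsilon$ at which the BEP of the best ESC passes from $0$ to $1$. The channel is fixed and the field may grow with $\tau$.

\subsubsection*{Our Contributions}
Let $\gamma_s\in(0,1)$ be the root of $\gamma=(1-\gamma)^s$, and for $1/2<R<1$ set
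\[
\theta(R)=\min\{1-R,\ \gamma_s\},\qquad s=\Big\lfloor\frac1{1-R}\Big\rfloor .
\]
For $s\ge4$ we have $(1-1/s)^s\ge(3/4)^4>1/s$, so that $\gamma_s>1/s\ge 1-R$. Therefore
\[
\theta(R)=\begin{cases}
\gamma_2=(3-\sqrt5)/2=0.3819\ldots, & 1/2<R\le1-\gamma_2=0.6180\ldots,\\
\gamma_3=0.3176\ldots, & 2/3\le R\le1-\gamma_3=0.6823\ldots,\\
1-R, & \text{otherwise.}
\end{cases}
\]

\begin{thm}[Threshold of ESCs]\label{thm:main}
Let $k/n\to R\in(1/2,1)$ and fix any GE channel.
\begin{enumerate}
\item If $a/\log\tau\to\infty$ and $\epsilon<\theta(R)$, there are ESCs over sufficiently large fields with $BEP\to0$.
\item If $a/\tau\to0$, $R\ne2/3$ and $\epsilon>\theta(R)$, every sequence of ESCs has $BEP\to1$.
\end{enumerate}
\end{thm}

Part 1 also allows $a$ to be proportional to $\tau$. On the two intervals where $\theta(R)<1-R$, the obstruction in Part 2 keeps the PEP of DE and the average PEP of HE bounded away from zero (Remark~\ref{rem:pep}). The next result shows that other rate-optimal codes avoid it.

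\begin{thm}[Convolutional Codes]\label{thm:conv}
Let $k>b$ and $a\lceil(k-b)/b\rceil\le\min\{b,k-b\}$. Over a sufficiently large field there is a systematic, periodically time-varying convolutional $(a,b,\tau)$ streaming code of rate $k/n$ with the following property. If $k/n\to R\in(1/2,1)$, then over every GE channel with $\epsilon<1-R$,
\[
PEP\le K_1e^{-K_2a}
\]
for all large $\tau$, where $K_1,K_2>0$ depend only on $R$ and the channel.
\end{thm}

For $R\in(1/2,1)$, the condition on $a$ holds eventually whenever $a/\tau\to0$. Limiting rates below $1/2$ force $a$ to be proportional to $\tau$, and a different obstruction appears.

\begin{thm}[Low Rates]\label{thm:low}
Let $k/n\to R\in(0,1/2)$ and $a/\tau\to x$.
\begin{enumerate}
\item If $(\tau-b)/\log\tau\to\infty$, then for every GE channel with $\epsilon<\max\{1/2,x\}$ there are ESCs over sufficiently large fields with $BEP\to0$.
\item Over the memoryless channel PEC$(\epsilon)$ with $\epsilon>\max\{1/2,x\}$, every sequence of ESCs has $BEP\to1$.
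\end{enumerate}
\end{thm}

Our constructions use several earlier ideas. The split of the message into an urgent part and a part protected by a wrap-around burst code is due to Martinian and Trott \cite{mt07}. The two recursions for wrap-around codes are those of Hollmann and Tolhuizen \cite{ht08}. The code of Theorem~\ref{thm:conv} modifies the embedded random linear code of Badr, Khisti, Tan and Apostolopoulos \cite{badr13}, which they proved optimal at rate $1/2$ and at the two extremes of the burst-versus-random tradeoff. The modification is to delay the non-urgent symbols as well.

\section{Solving Generic Equations}\label{sec:tools}

A \emph{generic} coefficient is a new indeterminate over $\mathbb Q$. Each construction below depends only on the ranks of finitely many matrices. We may therefore substitute integers for the indeterminates and reduce modulo a large prime while keeping all denominators and nonzero minors nonzero. This gives a code over a finite field with the same recovery properties.

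If the nonzero entries of a matrix are algebraically independent, a set of columns is independent exactly when it can be matched to distinct rows through nonzero entries. By Hall's theorem, a minimal dependent set of columns therefore meets fewer rows than it has members. The first lemma is a form of the information-debt argument of \cite{martinian04,su22}.

\begin{lem}\label{lem:stair}
Let unknowns and equations carry times in $[1,\delta]$. Suppose that an equation of time $\rho$ involves exactly the unknowns of time at most $\rho$, with all coefficients algebraically independent. Let $S(\rho)$ be the number of equations minus the number of unknowns up to time $\rho$, and suppose that $S(\rho+L)\ge S(\rho)$ for $0\le\rho\le\delta-L$. Then for every $\rho\in[0,\delta]$ there is a nonnegative $T\in(\rho-L,\rho]$ such that the equations up to time $T$ determine all unknowns up to time $T$.
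\end{lem}
\bprf
Let $T$ be the last maximizer of $S$ on $[0,\rho]$. The hypothesis gives $T>\rho-L$. For each $t<T$, the interval $(t,T]$ contains at least as many equations as unknowns, which is Hall's condition.
\eprf

\begin{lem}\label{lem:rand}
Suppose that $a$ rows of a parity-check matrix are supported on $[1,i+\tau]$, and that their entries in column $i$ are indeterminates occurring nowhere else in the matrix. Then $c_i$ is recovered on time from any $a$ erasures.
\end{lem}
\bprf
Restricted to these rows, column $i$ is a generic vector of length $a$, so it lies outside the span of any $a-1$ other columns. Some combination of the rows is thus nonzero at $i$ and zero at the other erased positions.
\eprf

\section{Burst-Correcting Block Codes over PEC}\label{sec:good}

To a $b_0\times\kappa_0$ matrix $P$ attach the \emph{list} consisting of $e_1,\dots,e_{\kappa_0}$ followed by the rows of $P$. Adapting the terminology of \cite{ht08}, call $P$ \emph{good} if every $\kappa_0$ cyclically consecutive vectors of its list form a basis. By \cite[Thms.~2.3 and 2.4]{ht08},
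\begin{equation}\label{eq:ht}
P\text{ good}\quad\Longrightarrow\quad\begin{bmatrix}I\\P\end{bmatrix}\text{ and }\begin{bmatrix}I&P\end{bmatrix}\text{ are good.}
\end{equation}

Send the list over PEC$(\epsilon)$. A row is \emph{active} if it is received and lies in the span of the received vectors that precede it. A \emph{template} is a finite family, with repetitions allowed, of good matrices of one size $b_0\times\kappa_0$. Its \emph{ratio} is $z_0=\kappa_0/b_0$. Its \emph{activity} $A_j(\epsilon)$ is the probability that row $j$ is active, averaged over the family. Activities are nonincreasing in $\epsilon$. In Section~\ref{sec:esc}, each active row will supply one equation for the urgent symbols.

\begin{lem}\label{lem:template}
Let $z>0$, $s=\lfloor z\rfloor+2$ and $\epsilon<\min\{1/(z+2),\gamma_s\}$. There is a template of ratio $z_0>z$ such that $(z/z_0)A_j(\epsilon)>\epsilon$ for all $j$.
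\end{lem}
\bprf
We first list good $h\times r$ matrices $Q$ with at most $d$ nonzero entries per row.
\begin{itemize}
\item For $r\le h$ we can take $d=2$. Give row $t$ generic entries in the columns congruent to $t$ and to $t-h$ modulo $r$. The first family of entries matches any $r$ consecutive rows to all columns, and the first $j\le r$ rows to the first $j$ columns. The second matches the last $j$ rows to the last $j$ columns. This covers all cyclic windows.
\item For $h<r\le2h$ we can take $d=3$, by placing $I$ to the left of the preceding $h\times(r-h)$ matrix.
\item For $r=2h+1$ we can take $d=3$, using $[\,I\ \ I\ \ \mathbf 1\,]$, where $\mathbf 1$ is the all-one column.
\item For $h=1$ we can take $d=r$, using the all-one row.
\end{itemize}
Let $U_{r,h}$ be obtained by stacking $I_r$ on top of $Q$ and then placing $s-2$ identity blocks to the left. We also allow $(r,h)=(1,0)$, with $Q$ empty. By \eqref{eq:ht}, $U_{r,h}$ is good, and its ratio is $s-2+r/(r+h)$.

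Each row has $s-2$ private columns in the identity blocks. One of the first $r$ rows is active if it is received along with the $s-1$ unit vectors in its support. The unit vector of the $j$-th column of $Q$ is available to later rows if it is received, or if row $j$ and its private unit vectors are received. For distinct $j$ these events are independent. Hence
\begin{equation}\label{eq:act}
A_j\ge p^s\quad(j\le r),\qquad A_j\ge p^{s-1}\omega^d\quad(j>r),\qquad\text{where }\omega=p+\epsilon p^{s-1}.
\end{equation}

Suppose first that $0<z<2/3$. Then $s=2$, and $z_0$ can be any rational slightly above $z$, with $d\le3$. At erasure rate $\gamma_2$ we have $\omega^3>0.623>p$. Suppose next that $1\le z<3/2$. Then $s=3$, and $z_0$ can be any rational slightly above $z$, with $d\le2$. At erasure rate $\gamma_3$ we have $\omega^2>0.689>p$. In both cases \eqref{eq:act} gives $A_j(\epsilon)\ge A_j(\gamma_s)\ge(1-\gamma_s)^s=\gamma_s>\epsilon$, and it suffices to take $z_0$ close to $z$.

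For the remaining $z$ we need one more matrix. Let $B_r$ have the $r+1$ rows
\[
e_1,\ \ e_1+e_2,\ \ \dots,\ \ e_{r-1}+e_r,\ \ e_r .
\]
For $j\le r$, its first $j$ rows span the first $j$ unit vectors and its last $j$ rows span the last $j$ unit vectors, so $B_r$ is good. Let $\mathcal K_0$ be the sure event. Let $\mathcal K_j$ be the event that $e_j$ is received, or that row $j$ is received and $\mathcal K_{j-1}$ holds. On $\mathcal K_j$, the vector $e_j$ is available to row $j+1$. Since $P(\mathcal K_j)=p+\epsilon pP(\mathcal K_{j-1})$, induction gives $P(\mathcal K_j)\ge\chi:=p/(1-\epsilon p)$. The activities of $B_r$ thus satisfy
\begin{equation}\label{eq:actB}
A_1\ge p^2,\qquad A_j\ge p^2\chi\quad(2\le j\le r),\qquad A_{r+1}\ge p\chi .
\end{equation}

Each line of the following table covers $z_1\le z<z_0$, where $\epsilon<\epsilon_*:=1/(z_1+2)$. The number $A$ is the lower bound on all $A_j(\epsilon_*)$ given by \eqref{eq:act} and \eqref{eq:actB}. The last two columns are rounded down.
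\begin{center}
\begin{tabular}{c|c|l|c|c|c}
$s$&$[z_1,z_0)$&template&$\epsilon_*$&$A$&$(z_1/z_0)A$\\\hline
2&$[2/3,\,9/13)$&$U_{9,4}$&$3/8$&0.3906&0.3761\\
2&$[9/13,\,5/7)$&$U_{5,2}$&$13/35$&0.3951&0.3829\\
2&$[5/7,\,3/4)$&$U_{3,1}$&$7/19$&0.3988&0.3798\\
2&$[3/4,\,4/5)$&four $U_{4,1}$, one $B_4$&$4/11$&0.3910&0.3665\\
2&$[4/5,\,6/7)$&three $U_{6,1}$, two $B_6$&$5/14$&0.3846&0.3589\\
2&$[6/7,\,1)$&$U_{1,0}$&$7/20$&0.4225&0.3621\\
3&$[3/2,\,5/3)$&$U_{2,1}$&$2/7$&0.3644&0.3279\\
3&$[5/3,\,2)$&$U_{1,0}$&$3/11$&0.3846&0.3205\\
4&$[2,\,5/2)$&$U_{1,1}$&$1/4$&0.3164&0.2531\\
4&$[5/2,\,3)$&$U_{1,0}$&$2/9$&0.3659&0.3049
\end{tabular}
\end{center}
In every line the last entry exceeds $\epsilon_*$, as required. Finally, for $s\ge5$ take $U_{1,0}$. Then $\epsilon<1/s$ and
\[
\frac z{z_0}A_1(\epsilon)\ge\frac{s-2}{s-1}\Big(1-\frac1s\Big)^s\ge\frac34\Big(\frac45\Big)^5>\frac15>\epsilon .
\]
\eprf

\section{ESC over GE Channel}\label{sec:esc}

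\subsection{A Lower Bound on BEP}

The constant $\gamma_s$ has a simple origin. Optimal burst correction forces every nonzero check to meet $s$ disjoint intervals of length $b$. Asymptotically, at most a fraction $p^s$ of the dimension of the checks survives the erasures there, while the earliest symbols need checks at rate $\epsilon$.

\begin{lem}[Lower Bound]\label{lem:lb}
Write $n=sb+r$ with $0\le r<b$, and let
\[
\mu=\epsilon r-p^s(r+a)-\frac s{1-\lambda}.
\]
For every ESC, the expected number of lost symbols among $c_1,\dots,c_r$ is at least $\mu$. If $\mu>0$, then $BEP\ge1-2\exp(-K\mu^2/n)$.
\end{lem}
\bprf
No nonzero codeword is supported on $b$ consecutive positions, since its first nonzero symbol would violate the ESC property. Thus any $b$ consecutive columns of the $b\times n$ parity-check matrix are independent. In other words, a check is determined by its restriction to any interval of length $b$.

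Let $M_0$ be the space of checks supported on positions up to $r+\tau$. Restriction to $(k,n]$ shows that $\dim M_0\le r+\tau-k<r+a$. Partition $(r,n]$ into consecutive intervals $I_1,\dots,I_s$ of length $b$. Let $M_j$ consist of the checks in $M_{j-1}$ that vanish at the erased positions of $I_j$.

The space $M_{j-1}$ depends only on erasures before $I_j$. Given these, choose $\dim M_{j-1}$ positions in $I_j$ on which restriction of $M_{j-1}$ is injective. Then $\dim M_j$ is at most the number of chosen positions that are received. By (G1),
\[
\mathbb E\dim M_j\le p\,\mathbb E\dim M_{j-1}+\frac1{1-\lambda},\qquad\text{and so}\qquad \mathbb E\dim M_s\le p^s(r+a)+\frac s{1-\lambda}.
\]

If $i\le r$ is erased but $c_i$ is not lost, some check in $M_0$ is nonzero at $i$ and zero at all other erased positions. These checks are independent and belong to $M_s$. The number of lost symbols among the first $r$ is therefore at least
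\[
Z=E_1+\dots+E_r-\dim M_s ,
\]
and $\mathbb EZ\ge\mu$. Flipping one indicator changes $Z$ by at most $1$, so (G2) gives the last claim.
\eprf

\emph{Proof of Theorem~\ref{thm:main}, Part 2:}
If $\epsilon>1-R$, then w.h.p.\ more than $b=n-k$ symbols are erased, and decoding fails. Otherwise $\gamma_s<\epsilon\le1-R$, which forces $s\in\{2,3\}$. As $R\notin\{1/2,2/3\}$, the number $1/(1-R)$ is not an integer. Hence $\lfloor n/b\rfloor=s$ eventually, and $r/n$ has a positive limit. Since $\epsilon>p^s$ and $a=o(n)$, the quantity $\mu$ grows linearly in $n$, and Lemma~\ref{lem:lb} applies.
\eprf

\begin{note}\normalfont\label{rem:pep}
Take $c_1,\dots,c_k$ as the message symbols. Under DE, each packet carries one symbol of every index, so $PEP\ge\mu/r$. In the second case of the proof above, this tends to $\epsilon-(1-\epsilon)^s>0$. Under HE, the PEP averaged over message packets is at least $\mu/k$. For example, let $R=0.55$, $\epsilon=0.42$, $a\to\infty$ and $a=o(\tau)$. Then DE of any ESC eventually loses more than $8\%$ of the packets, while the code of Theorem~\ref{thm:conv}, with the same $(a,b,\tau)$ and the same rate, has $PEP\to0$.
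\end{note}

\subsection{A Matching Construction}

Assume the hypotheses of Theorem~\ref{thm:main}, Part 1, and note that $\epsilon<1/2$. Put $\kappa=k-b$, so that $\kappa/b\to z=1/(1-R)-2$. Take the template of Lemma~\ref{lem:template}, and write $A_j=A_j(\epsilon)$ and $\phi=z/z_0<1$. Fix a small constant $\eta>0$ with $\eta<\min\{z,1/2\}$ and $\phi A_j>\epsilon+\eta$ for all $j$.

\subsubsection*{The inner code}
Take $N=\lceil\kappa/\kappa_0\rceil$ matrices, running periodically through the template. Place their lists on disjoint sets of coordinates of a space of dimension $\kappa'=N\kappa_0$. Interleave the lists, taking all first vectors, then all second vectors, and so on. Any $\kappa'$ cyclically consecutive vectors contain $\kappa_0$ cyclically consecutive vectors of each list, so they form a basis.

Now spread the $Nb_0$ matrix rows evenly: put the $m$-th at place $\kappa'+\lceil m(k-\kappa')/(Nb_0)\rceil$, and fill the unused places up to $k$ with generic vectors. This is possible for large $\tau$ because $Nb_0/(k-\kappa')\to\phi<1$. Finally, apply a generic linear map onto a space of dimension $\kappa$. We obtain vectors $f_1,\dots,f_k$ such that
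\begin{equation}\label{eq:cyc}
\text{every $\kappa$ cyclically consecutive $f_t$ form a basis.}
\end{equation}
Choose coordinates so that $f_1,\dots,f_\kappa$ are the unit vectors, and regard each $f_t$ as a linear form.

\subsubsection*{The full code}
The message consists of $u=(c_1,\dots,c_b)$ and $v=(c_{b+1},\dots,c_k)$, so that place $t$ of the inner code corresponds to position $b+t$. Let $y_1,y_2,\dots$ be generic linear forms in $v$, and define
\[
\sigma_\rho=\phi A_{\lceil\rho b_0/b\rceil},\qquad D(\rho)=\Big\lfloor\sum_{t=1}^\rho(\sigma_t-\epsilon-\eta)\Big\rfloor .
\]
The first $\delta$ parities are
\begin{equation}\label{eq:code}
c_{k+\rho}=f_{\kappa+\rho}(v)+\sum_{i\le\rho}g_{\rho i}u_i+\sum_{j\le D(\rho)}g'_{\rho j}\,y_j(v),\qquad1\le\rho\le\delta,
\end{equation}
with generic $g_{\rho i},g'_{\rho j}$. The last $a$ parities are generic linear forms in $(u,v)$. The forms $y_j$ turn the equations that $u$ does not need into information about $v$. This is what prevents redundancy from being wasted.

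\begin{lem}\label{lem:isesc}
This code is an $(a,b,\tau)$ ESC.
\end{lem}
\bprf
A parity symbol is determined by the message, so only $i\le k$ needs attention. For random erasures, apply Lemma~\ref{lem:rand} to the systematic parity-check matrix. Use parities $i,\dots,i+a-1$ if $i\le\delta$, and the last $a$ parities if $i>\delta$.

Let the burst $[i,i+b-1]$ be erased, with $i\le\delta$. After the known symbols $u_1,\dots,u_{i-1}$ are subtracted, positions $b+i,\dots,k+i-1$ give $\kappa$ forms in $v$. By \eqref{eq:cyc} these are independent when $g'=0$, hence also for generic $g'$. Thus $v$ is known, and $c_{k+i}$ gives $u_i$ by time $k+i\le i+\tau$.

For $i>\delta$ there is no deadline, and it suffices to show that the positions outside the burst have rank $k$. This can be checked at the specialization $c_{k+\rho}=f_{\kappa+\rho}(v)+u_\rho$, $1\le\rho\le b$. If $i\le b$, the preceding argument gives $v$, and then parities $i,\dots,b$ give the rest of $u$. If $i>b$, then $u$ is received and at least $\kappa$ cyclically consecutive $f_t(v)$ are known, which gives $v$.
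\eprf

\emph{Proof of Theorem~\ref{thm:main}, Part 1:}
We show that this code has $BEP\to0$. Call parity $\rho\le\delta$ \emph{active} if place $\kappa+\rho$ holds a matrix row that is active within its own list under the actual erasure pattern. Let $G(\rho)$ count the active parities up to $\rho$, and put $L=\lfloor\eta a\rfloor$.

\emph{Step 1: typical patterns.}
The places of one list are at least $N$ apart, so by (G1) their erasures are asymptotically those of PEC$(\epsilon)$. The $j$-th rows of the matrices are spread with density $\phi+o(1)$ over the range $(j-1)b/b_0<\rho\le jb/b_0$, up to bounded shifts of its endpoints. The expected number of active parities in an interval $I\subseteq[1,\delta]$ is therefore $\sum_{\rho\in I}\sigma_\rho+o(|I|)$, uniformly over $|I|\ge L$. This number depends on $O(|I|)$ indicators, each of which changes it by at most $b_0$.

Apply (G2) and a union bound. Since $L/\log\tau\to\infty$, the following hold w.h.p.\ for all intervals $I$ with $|I|\ge L$:
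\begin{itemize}
\item if $I\subseteq[1,n]$, the number of erased positions in $I$ is within $\eta|I|/3$ of $\epsilon|I|$;
\item if $I\subseteq[1,\delta]$, the number of active parities in $I$ is within $\eta|I|/3$ of $\sum_{\rho\in I}\sigma_\rho$.
\end{itemize}
We show that no symbol is lost under such a pattern.

\emph{Step 2: the early symbols.}
If parity $\rho$ is active, $f_{\kappa+\rho}$ is a combination of earlier received $f_t$, with coefficients that depend only on the template. Subtract the same combination of received symbols from \eqref{eq:code}. What remains is an equation in $u_1,\dots,u_\rho$ and $y_1(v),\dots,y_{D(\rho)}(v)$. Each of its coefficients is an indeterminate of parity $\rho$ plus terms from earlier parities. The coefficients of all these equations are thus algebraically independent.

Treat an erased $u_i$ as an unknown of time $i$, and $y_j(v)$ as a separate unknown whose time is the least $\rho$ with $D(\rho)\ge j$. In the notation of Lemma~\ref{lem:stair},
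\[
S(\rho)=G(\rho)-\sum_{i\le\rho}E_i-D(\rho),\qquad S(\rho+L)-S(\rho)\ge\eta L-\tfrac23\eta L-1>0 .
\]
For $i\le\delta-L$, the lemma with $\rho=i+L-1$ shows that $u_i$ is known by time $k+i+L-1\le i+\tau$.

\emph{Step 3: the remaining symbols.}
Every $i>\delta-L$ has deadline $i+\tau\ge n-L$, so it suffices to recover the whole message by time $n-L$. Lemma~\ref{lem:stair} with $\rho=\delta$ gives $T\in(\delta-L,\delta]$ such that $u_1,\dots,u_T$ and $y_1(v),\dots,y_{D(T)}(v)$ are known by time $k+T$. Then $f_t(v)$ is known at every received place $t\le\kappa+T$. Let $Y$ be the number of these places.

Before the generic map is applied, the received list vectors at these places have exactly $G(T)$ independent linear relations. The inserted vectors, the map and the $y_j$ are generic. Hence the known forms in $v$ have rank
\[
\min\{\kappa,\ Y-G(T)+D(T)\}.
\]
By Step 1, $Y\ge(p-\eta)(\kappa+T)$ and $G(T)-D(T)\le(\epsilon+2\eta)T+L$, where the term $L$ covers the case $T<L$. The dimension of $v$ that remains undetermined is thus at most
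\[
d_v=\big(\epsilon\kappa-(1-2\epsilon)\delta+O(\eta n)\big)^+ .
\]
Here and below the implied constants are absolute.

At most $\epsilon a+O(\eta a)$ of the symbols $u_{T+1},\dots,u_b$ are erased. At least $pa-O(\eta a)$ of the parities $\delta+1,\dots,b-L$ are received. These parities are generic in the whole message, so they complete the decoding provided that
\[
d_v\le(1-2\epsilon)a-O(\eta a).
\]
If $d_v=0$, this holds for small $\eta$ because $\epsilon<1/2$. Otherwise it follows from
\[
\epsilon\kappa-(1-2\epsilon)(\delta+a)+O(\eta n)=\epsilon n-b+O(\eta n)<0,
\]
which holds for small $\eta$ because $\epsilon<1-R=\lim b/n$.
\eprf

\subsection{Rates below One Half}

Here the obstruction comes from the guarantee against random erasures. We view code symbols as linear forms in the message and speak of the span and rank of sets of positions. Recall that $[1,k]$ is an information set, because the burst $(k,n]$ is correctable.

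\begin{lem}\label{lem:null}
In an ESC, let $i<k$, and let $F$ be a set of positions, each at most $i+1+\tau$, that spans $c_1,\dots,c_i$ but not $c_{i+1}$. Then $|F|-\rank F\le i$.
\end{lem}
\bprf
Extend a basis of $F$ by position $i+1$, and then to an information set by positions from $[1,k]$. Consider the codeword equal to $1$ at $i+1$ and to $0$ on the rest of this information set. Its first nonzero symbol is at $i+1$, and it has at least $|F|+k-1-\rank F$ zeros up to position $i+1+\tau$. By the ESC property it has at least $a+1$ nonzero symbols in that range. Thus $|F|-\rank F+k+a\le i+1+\tau$, and $k+a=\tau+1$.
\eprf

\emph{Proof of Theorem~\ref{thm:low}, Part 2:}
We have $k/\tau\to1-x>p$. Let $m=\lceil\eta\tau\rceil$, $W=[1,\min\{n,\tau+m\}]$, and let $X$ be the set of received positions in $W$. Fix $\eta>0$ so small that $m<k$ and $|X|<k$ w.h.p.

For $j\le k$, let $V_j$ be the set of $t\in W$ with $t>j$ such that $c_t$ is spanned by $[1,j]$ and the received positions before $t$. Membership of $t$ in $V_j$ is decided before $t$ is sent, and the channel is memoryless. By the Azuma--Hoeffding inequality, w.h.p.\ for all $j\le k$,
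\begin{equation}\label{eq:azuma}
|V_j\cap X|\le p|V_j|+\tau^{2/3},\qquad\sum_{t\le j}E_t\ge\epsilon j-\tau^{2/3}.
\end{equation}

Suppose that these events hold and that no symbol is lost. Let $i$ be largest such that $X$ spans $c_1,\dots,c_i$. Then $m\le i<k$. Let $F$ consist of all positions in $W$ spanned by $X$. Each element of $V_i$ belongs to $F$ and is spanned by earlier elements of $F$, so Lemma~\ref{lem:null} gives $|V_i|\le i$. On the other hand,
\[
|X|\ge\rank X=\rank\big(X\cup[1,i]\big)=i+|X\setminus[1,i]|-|V_i\cap X| ,
\]
which says that $|V_i\cap X|\ge\sum_{t\le i}E_t$. With \eqref{eq:azuma}, this yields $(\epsilon-p)i\le2\tau^{2/3}$. For large $\tau$ that contradicts $\epsilon>1/2$ and $i\ge\eta\tau$.
\eprf

\emph{Proof of Theorem~\ref{thm:low}, Part 1:}
If $\epsilon<x$, then by (G2) every window of length $\tau+1$ has at most $a$ erasures w.h.p., and any ESC succeeds. Suppose instead that $\epsilon<1/2$. We have $b>k$ for large $\tau$. Put $h=\tau+1-b=k-\delta$. Let $c_1,\dots,c_k$ be the message, and let $c_{b+\rho}$ be generic in $c_1,\dots,c_\rho$ for $1\le\rho\le\delta$. Let the other $(b-k)+h=a$ parities be generic in the whole message.

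This code is an ESC. For random erasures, apply Lemma~\ref{lem:rand} to the parities at positions $(k,b]\cup[b+i,\tau+i]$ if $i\le\delta$, and to the $a$ fully generic parities if $\delta<i\le k$. For a burst starting at $i\le\delta$, the symbol $c_{b+i}$ gives $c_i$. For later bursts, specialize the last $k$ positions to a copy of the message. Every $k$ cyclically consecutive positions then consist of distinct message symbols and generic forms, and so have rank $k$.

Let $L=\lfloor\eta h\rfloor$ with $\eta$ small. By (G2), w.h.p.\ every interval of length at least $L$ has erasure fraction at most $\epsilon+\eta<1/2$. Apply Lemma~\ref{lem:stair} with an unknown of time $\rho$ for each erased $c_\rho$ and an equation of time $\rho$ for each received $c_{b+\rho}$. It recovers each $c_i$ with $i\le\delta-L$ by time $b+i+L-1\le i+\tau$. At most $(\epsilon+\eta)(h+L)$ message symbols remain unknown. At least $(p-\eta)(h-L)$ fully generic parities are received in $(b+\delta,n-L]$. For small $\eta$ these determine the message by time $n-L$, which meets all remaining deadlines.
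\eprf

\section{Convolutional Streaming Codes over GE Channel}\label{sec:conv}

We now prove Theorem~\ref{thm:conv}. Let $\kappa=k-b$ and $m=\lceil\kappa/b\rceil$, so that $ma\le\min\{b,\kappa\}$. Each packet has $k$ message symbols and $b$ parity symbols. Give $b$ of the message symbols the \emph{lag} $k$. Split the other $\kappa$ into $m$ groups of at most $b$ symbols, with lags $a,2a,\dots,ma$. A symbol sent at time $t$ with lag $d$ is \emph{released} at time $t+d$.

Each parity symbol at time $T$ is a generic combination of the symbols released in $[T-\tau,T]$. The coefficients repeat with period $\Lambda=(\tau+1)^2$. Packets before the start of the stream are zero and count as received. Define the \emph{load} at time $t$ as $bE_t$ plus the number of erased symbols released at $t$, and let $\ell[t,T]$ be the total load on $[t,T]$.

\begin{lem}\label{lem:load}
Let $T_0\le t^*\le T$, with $T-t^*\le\tau$ and $T-T_0<\Lambda$. An erased symbol released at $t^*$ is recovered by time $T$ if
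\[
\ell[T_0-\tau,T]\le b(T-T_0+1)\qquad\text{and}\qquad\ell[t,T]\le b(T-t+1)\ \text{ for all }t\in(T_0,t^*].
\]
\end{lem}
\bprf
Form the matrix whose rows are the parity symbols received in $[T_0,T]$ and whose columns are the erased symbols released in $[T_0-\tau,T]$. Its nonzero entries are distinct indeterminates. A symbol released at $t'$ occupies the rows with times in $[t',t'+\tau]\cap[T_0,T]$.

If the given symbol is not determined, its column belongs to a minimal dependent set $C$. The time intervals of the members of $C$ have a union of the form $[t,T]$ with $t\le t^*$. Indeed, a gap would split $C$ into two parts with disjoint rows, one of which would be dependent. By Hall's theorem, $|C|$ exceeds $b$ times the number of received slots in $[t,T]$. All members of $C$ are released in $[t,T]$ if $t>T_0$, and in $[T_0-\tau,T]$ if $t=T_0$. Either case contradicts the hypothesis.
\eprf

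By periodicity only finitely many matrices occur in this proof, so the code can be realized over a finite field.

\begin{lem}\label{lem:convsc}
This code is an $(a,b,\tau)$ streaming code.
\end{lem}
\bprf
By induction and a shift of time, suppose that packet $0$ is erased and that all earlier packets are known, so that they may be treated as received. The erasures in $[0,\tau]$ either number at most $a$ or lie in $[0,b-1]$. All symbols of packet $0$ are released by time $k$. By Lemma~\ref{lem:load} with $T_0=0$, it suffices to find $T\in[k,\tau]$ such that
\begin{equation}\label{eq:empty}
\ell[t,T]\le b(T-t+1)\qquad\text{for all }t\in[0,T].
\end{equation}

Consider first at most $a$ erasures. An erasure contributes load at most $b$ at each of the offsets $0,a,\dots,ma,k$, and these offsets are at least $a$ apart. Any $a$ consecutive slots in $[0,\tau]$ therefore carry load at most $ab$. It follows that the last maximizer $T$ of $b(T+1)-\ell[0,T]$ on $[-1,\tau]$ satisfies $T\ge\tau-a+1=k$. This $T$ satisfies \eqref{eq:empty}.

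For a burst we may assume that all of $[0,b-1]$ is erased, and we take $T=k$. Since $ma\le\kappa$, we have $\ell[0,k]=b^2+\kappa b+b=b(k+1)$. Thus \eqref{eq:empty} is equivalent to $\ell[0,t-1]\ge bt$ for $t\le k$. This is clear for $t\le b$. For $b\le t\le k$,
\[
\ell[0,t-1]-bt\ \ge\ \kappa\min\{b,\,t-ma\}-b(t-b).
\]
The right side is concave in $t$. It is nonnegative at $t=b$ because $ma\le b$, and zero at $t=k$ because $ma\le\kappa$.
\eprf

\emph{Proof of Theorem~\ref{thm:conv}:}
It remains to bound the PEP. For packet $0$, apply Lemma~\ref{lem:load} with $T=\tau$ and $T_0=\tau+1-\Lambda$. The load on an interval is a weighted sum of the erasure counts on $m+2$ shifts of that interval, with weights adding to $n$. If packet $0$ is not recovered, one of two events therefore occurs.
\begin{itemize}
\item For some $t\le k$, one of the $m+2$ shifts of $[t,\tau]$ has erasure fraction above $b/n$. This interval has length at least $\tau-k+1=a$.
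\item One of $m+2$ intervals of length $\Lambda+\tau$ contains more than $(b/n)\Lambda$ erasures.
\end{itemize}
Now $b/n\to1-R>\epsilon$, $\tau/\Lambda\to0$, and $m$ is bounded. By (G2) there is $K_2>0$ such that, for large $\tau$,
\[
PEP\le2(m+2)\Big(\sum_{j\ge a}e^{-K_2j}+e^{-K_2\Lambda}\Big)\le K_1e^{-K_2a}.
\]
\eprf

\section{Conclusion}\label{sec:concl}

For $\log\tau\ll a\ll\tau$ and limiting rates in $(1/2,1)$ other than $2/3$, the best linear ESC over a large field has erasure threshold $\min\{1-R,\gamma_s\}$ on every fixed GE channel, although the erasure pattern is inadmissible w.h.p. A rate-optimal convolutional code reaches the Shannon limit throughout this regime, so codes that are equally good for the DCSW channel can have different thresholds over the GE channel.

Several cases remain open: the boundary rates $1/2$ and $2/3$, the exact threshold on the two exceptional intervals when $a$ is proportional to $\tau$, and the low-rate converse for channels with memory. Our constructions use generic coefficients, and we do not know whether the same thresholds can be reached over small fields.

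\begin{thebibliography}{99}
\bibitem{gilbert} E.~N. Gilbert, ``Capacity of a burst-noise channel,'' \emph{Bell Syst. Tech. J.}, vol.~39, no.~5, pp.~1253--1265, 1960.
\bibitem{elliott} E.~O. Elliott, ``Estimates of error rates for codes on burst-noise channels,'' \emph{Bell Syst. Tech. J.}, vol.~42, no.~5, pp.~1977--1997, 1963.
\bibitem{badr17} A.~Badr, P.~Patil, A.~Khisti, W.-T. Tan, and J.~Apostolopoulos, ``Layered constructions for low-delay streaming codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~63, no.~1, pp.~111--141, 2017.
\bibitem{ms04} E.~Martinian and C.-E.~W. Sundberg, ``Burst erasure correction codes with low decoding delay,'' \emph{IEEE Trans. Inf. Theory}, vol.~50, no.~10, pp.~2494--2502, 2004.
\bibitem{mt07} E.~Martinian and M.~Trott, ``Delay-optimal burst erasure code construction,'' in \emph{Proc. IEEE ISIT}, 2007, pp.~1006--1010.
\bibitem{fong19} S.~L. Fong, A.~Khisti, B.~Li, W.-T. Tan, X.~Zhu, and J.~Apostolopoulos, ``Optimal streaming codes for channels with burst and arbitrary erasures,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~7, pp.~4274--4292, 2019.
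\bibitem{kk18} M.~N. Krishnan and P.~V. Kumar, ``Rate-optimal streaming codes for channels with burst and isolated erasures,'' in \emph{Proc. IEEE ISIT}, 2018, pp.~1809--1813.
\bibitem{vajha20} M.~Vajha, V.~Ramkumar, M.~Jhamtani, and P.~V. Kumar, ``On the performance analysis of streaming codes over the Gilbert-Elliott channel,'' arXiv:2005.06921.
\bibitem{paulin} D.~Paulin, ``Concentration inequalities for Markov chains by Marton couplings and spectral methods,'' \emph{Electron. J. Probab.}, vol.~20, 2015. Numbering as in arXiv:1212.2015.
\bibitem{ksk20} M.~N. Krishnan, D.~Shukla, and P.~V. Kumar, ``Low field-size, rate-optimal streaming codes for channels with burst and random erasures,'' arXiv:1903.06210.
\bibitem{vrkk21} M.~Vajha, V.~Ramkumar, M.~N. Krishnan, and P.~V. Kumar, ``Explicit rate-optimal streaming codes with smaller field size,'' arXiv:2105.04432.
\bibitem{simple} M.~N. Krishnan, V.~Ramkumar, M.~Vajha, and P.~V. Kumar, ``Simple streaming codes for reliable, low-latency communication,'' \emph{IEEE Commun. Lett.}, vol.~24, no.~2, 2020.
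\bibitem{su22} P.-W. Su, Y.-C. Huang, S.-C. Lin, I-H. Wang, and C.-C. Wang, ``Random linear streaming codes in the finite memory length and decoding deadline regime---Part I: Exact analysis,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~10, 2022.
\bibitem{huang25} K.~Huang, W.~Guan, X.~Wang, J.~Zhang, and K.~Cai, ``On the analysis of random linear streaming codes in stochastic channels,'' arXiv:2509.01894.
\bibitem{ht08} H.~D.~L. Hollmann and L.~M.~G.~M. Tolhuizen, ``Optimal codes for correcting a single (wrap-around) burst of erasures,'' arXiv:0712.2182.
\bibitem{badr13} A.~Badr, A.~Khisti, W.-T. Tan, and J.~Apostolopoulos, ``Streaming codes for channels with burst and isolated erasures,'' arXiv:1208.0072.
\bibitem{martinian04} E.~Martinian, ``Dynamic information and constraints in source and channel coding,'' Ph.D. dissertation, MIT, 2004.
\end{thebibliography}

\end{document}
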